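# DADS Through Unknown Actuator Dynamics: Partial-State Feedback with Only a Bound on the Relative Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic proved that Deadzone-Adapted Disturbance Suppression (DADS) regulates, with no small-gain condition, a scalar Ordinary Differential Equation (ODE) coupled with unknown stable dynamics of possibly infinite dimension. In their theorem the control acts directly on the ODE. We show that an actuator lag imposes a new small-gain condition on their controller, and we remove it by allowing the control to drive the unmeasured dynamics. We assume two exponential dissipation inequalities with unknown constants and a known growth function of the output. One of them requires the actuator to be strictly passive with respect to the input filtered $\nu$ times, where only an upper bound $q$ for $\nu$ is known. A single explicit, time-invariant output feedback then gives an exponential practical input-to-output estimate, a bounded adaptive gain, and convergence of the output to an assignable ball under all bounded disturbances. For every $q$, the class of plants contains that of Karafyllis and Krstic. For stabilizable, finite-dimensional, scalar linear actuators with positive high-frequency gain and relative degree at most $q$, the controller succeeds whenever any non-anticipating controller does. We also treat actuators governed by dissipative transport and wave equations (any $q$) and heat equations ($q=1$), without studying existence of their solutions.

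## 1. Introduction

Neglected dynamics may interact with the plant state, or they may lie between the controller and the plant. The first kind is traditionally handled by the small-gain theorem [7]. The DADS scheme [9] dispenses with small-gain conditions and with bounds on parameters and disturbances. This was shown for matched dynamic uncertainty in [10], and for a scalar ODE with an unknown input coefficient and infinite-dimensional uncertainty in [11]. The strict-feedback case, with all states of the triangular chain measured, was settled recently in [12]. In these works the control does not drive the unmeasured dynamics.

The second kind is responsible for the instabilities found by Rohrs and coauthors [18]. Nonlinear redesigns for it [1, 13, 20] mainly concern finite-dimensional input dynamics of relative degree zero, and use prior information on the plant. For higher but known relative degree there are $\lambda$-tracking controllers [3, 22], which extend [6]. Funnel controllers, which are time-varying, are available for known relative degree [2, 19] and for passive infinite-dimensional systems [4]. For finite-dimensional linear time-invariant plants, an unknown relative degree was handled by switching in [17]. It was handled by continuous gain adaptation by Hoagg and Bernstein [5], following Mareels [15], with a known bound on the high-frequency gain and with disturbances generated by a known exosystem.

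This paper extends Theorem 1 of [11] to neglected dynamics of both kinds. The actuator may be nonlinear, time-varying and infinite-dimensional, provided that it satisfies a passivity inequality. The designer needs the control direction, a bound on the order of the actuator, and a growth function for the output nonlinearities. To our knowledge, no earlier controller provides the DADS guarantees for such a class. The result neither contains nor is contained in [12].

Several ingredients are borrowed:

* the update law and the final Barbălat argument, from [9, 11];
* the input filter and the change of variables in Proposition 2, which form a filtered transformation [16];
* widely separated powers of one gain as a way to cover several relative degrees, from [5, 15];
* the velocity implementation of scheduled controllers, from [8].

The new step is a Lyapunov estimate for the combined scheme that holds however fast the gain grows. It makes nonlinear damping unnecessary.

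Section 2 illustrates the difficulty on an example. Section 3 states the main result, and Section 4 applies it to four types of actuators. Section 5 contains its proof, and Section 6 lists what remains open.

**Notation and Basic Notions.**

* $\mathbb R_+=[0,+\infty)$ and $s^+=\max(s,0)$. A prime denotes transposition and $|\cdot|$ the Euclidean norm. Disturbances may take values in a normed space, whose norm is also written $|\cdot|$. The essential supremum norm is $\|\cdot\|_\infty$.
* Empty sums are zero. Differential relations hold almost everywhere in time.
* A system with state $x$, input $d$ and output $y$ is *practically Input-to-Output Stable (p-IOS)* if $|y(t)|$ is bounded by the sum of a $KL$ function of $(\|x(0)\|,t)$, a $K_\infty$ function of $\|d\|_\infty$ and a constant. It has the *practical Uniform Bounded-Input-Bounded-State (p-UBIBS)* property if $\sup_t\|x(t)\|$ is bounded by a continuous function of $(\|x(0)\|,\|d\|_\infty)$. It has the *zero practical Output Asymptotic Gain (zero p-OAG)* property if $\limsup_{t\to+\infty}|y(t)|$ has a bound independent of $x(0)$ and of $d\in L^\infty$. See [11, 21].

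## 2. A Small-Gain Condition in the Actuator: A Simple Example

Consider

$$\dot y=\theta y+v+d,\qquad \tau\dot v=-v+u,\qquad y,v,u,d\in\mathbb R, \tag{2.1}$$

where only $y$ is measured. For $\tau=0$, the controller of [11] works for every $\theta$. It has the form

$$u=k(y,z),\qquad \dot z=\Gamma e^{-z}\left(y^2/2-\varepsilon\right)^+ . \tag{2.2}$$

For $\tau>0$, no such controller works for every $\theta$.

**Proposition 1:** *Let $k$ be locally Lipschitz, let $d\equiv0$, and let the constants $\theta,\tau>0$ satisfy $\theta\tau>1$. Then the maximal solution of (2.1), (2.2) is unbounded for almost every initial state.*

**Proof:** In the coordinates $(y,v,e^z)$, the vector field is locally Lipschitz and has divergence $\theta-1/\tau>0$. The initial states whose solutions satisfy $|y|,|v|,|z|\le R$ for all $t\ge0$ form a compact, forward invariant set. By Liouville's formula, the time-$t$ flow multiplies its volume by $e^{(\theta-1/\tau)t}$. That volume is therefore zero. Take the union over integers $R$. $\lhd$

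Now keep the update law of (2.2), set $\rho=(\kappa+e^z)^2$ with $\kappa\ge3/2$, and use

$$\begin{aligned}
&u=\rho^7(\sigma-y)-\rho^4\zeta_1-\rho^6\zeta_2,\qquad \dot\zeta_1=u-\zeta_1,\qquad \dot\zeta_2=\zeta_1-\zeta_2,\\
&\dot\sigma=-\sigma-2\Gamma\rho^{-1/2}\left(y^2/2-\varepsilon\right)^+\left(7\rho^{-7}u+3\rho^{-3}\zeta_1+\rho^{-1}\zeta_2\right).
\end{aligned}\tag{2.3}$$

Theorem 1 and Proposition 2 below give the following.

**Corollary 1:** *Let $\dot y=\theta(t)y+b(t)p+d$, where $\theta,b,d\in L^\infty(\mathbb R_+)$ and $\inf b>0$. Let $p$ be the output of a finite-dimensional, linear, time-invariant, minimum phase system with input $u$, positive high-frequency gain, and relative degree $0$, $1$ or $2$. Under (2.3) with $\varepsilon,\Gamma>0$, every solution exists and is bounded on $\mathbb R_+$, and $\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon}$.*

Thus one controller handles direct actuation, every lag in (2.1), and the parasitic block $229/(s^2+30s+229)$ of [18], without knowing which of them is present.

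## 3. A General Result

We study the plant

$$\dot y=v+f,\qquad y,v,f\in\mathbb R^n. \tag{3.1}$$

The actuator output $v$ and the coupling term $f$ are produced by an unknown system. Its state $w$ lies in a normed space. Its inputs are $y$, the control $u\in\mathbb R^n$, and an essentially bounded disturbance $d$. Only $y$ is measured.

Fix an integer $q\ge0$ and filter the control:

$$\zeta_0=u,\qquad \dot\zeta_i=-\zeta_i+\zeta_{i-1}\quad(i=1,\dots,q),\qquad \zeta=(\zeta_1,\dots,\zeta_q). \tag{3.2}$$

Given a known smooth function $\phi:\mathbb R^n\to\mathbb R_+$, of arbitrary growth, put

$$V(y)=\tfrac12\left(1+\phi^2(y)\right)|y|^2,\qquad D=V(y)+|d|^2 .$$

We assume that there are non-negative functionals $\Phi,\Psi$ of $(w,y,\zeta)$ and constants $\lambda\in(0,1/2]$, $\beta\in(0,1]$, $\Theta>0$ with the two properties below. None of these objects is known, and the upper limits on $\lambda,\beta$ cost no generality. We consider solutions on intervals $[0,T)$, $T\le+\infty$, along which $y$, $\Phi$, $\Psi$ and the controller states are locally absolutely continuous.

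**(B1)** *Along solutions,*

$$\dot\Phi\le-\lambda\Phi-|f|^2+\Theta D. \tag{3.3}$$

**(B2)** *One of the following holds along solutions.*

*(a) For some unknown $\nu\in\{0,\dots,q\}$,*

$$\dot\Psi\le-\lambda\Psi+\zeta_\nu'v-\beta|v|^2-\beta|\zeta_\nu|^2+\Theta D. \tag{3.4}$$

*(b) $q\ge1$, $\Psi\ge\beta|\zeta_q|^2$, and*

$$\dot\Psi\le-\lambda\Psi+\zeta_{q-1}'v-\beta|v|^2+\Theta D. \tag{3.5}$$

Alternative (a) describes an actuator of integer order $\nu$. Alternative (b) admits orders between $q-1$ and $q$, including fractional ones. Both fix the control direction. The constant $\Theta$ measures the strength of the interconnection and may be arbitrarily large.

To translate estimates of $\Phi,\Psi$ into estimates of $w$, one needs a constant $K>0$ such that

$$K^{-1}\|w\|^2\le\Phi+\Psi+|y|^2+|\zeta|^2\le K\left(\|w\|^2+|y|^2+|\zeta|^2\right). \tag{3.6}$$

Theorem 1 does not use this condition.

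Choose $\varepsilon,\Gamma>0$ and $\kappa\ge3/2$. Let $N_i=2^{q+1-i}-1$ for $i=0,\dots,q$. The controller consists of (3.2) and

$$u=\rho^{N_0}\Big(\sigma-y-\sum_{i=1}^q\rho^{-N_i}\zeta_i\Big),\qquad \rho=(\kappa+e^z)^2, \tag{3.7}$$

$$\dot\sigma=-\sigma-2\Gamma\rho^{-1/2}\left(V(y)-\varepsilon\right)^+\sum_{i=0}^qN_i\rho^{-N_i}\zeta_i, \tag{3.8}$$

$$\dot z=\Gamma e^{-z}\left(V(y)-\varepsilon\right)^+ . \tag{3.9}$$

It is time-invariant and locally Lipschitz, and its initial state is arbitrary. The second term of (3.8) is chosen so that

$$\sum_{i=0}^q\rho^{-N_i}(\dot\zeta_i+\zeta_i)=-(\dot y+y).$$

This relation does not contain $\dot\rho$, so a rapid increase of the gain does not by itself move $u$.

Define

$$E=\Phi+\Psi+|y|^2+|u|^2+|\zeta|^2,\qquad \psi(s)=1+\max_{|y|^2\le s}\phi^2(y),\qquad \psi_\varepsilon=\psi(2\varepsilon).$$

**Theorem 1:** *Assume (B1) and (B2), and let $\mu=\lambda/2$. There is a constant $M\ge1$, depending only on $q,\lambda,\beta,\Theta$, with the following properties. Consider any solution of (3.1), (3.2), (3.7)–(3.9) on $[0,T)$, and set*

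$$Z=\|d\|_\infty^2+\varepsilon+\Gamma^{-1},\qquad Q=M\left(E(0)+Z\right).$$

*(i) For all $t\in[0,T)$,*

$$|y(t)|^2+\rho(t)^{-2N_0}E(t)\le M\left(e^{-\mu t}E(0)+\rho(0)^{-1/4}Z\right), \tag{3.10}$$

$$e^{z(0)}\le e^{z(t)}\le e^{z(0)}+\left(M\psi_\varepsilon Z/\varepsilon\right)^2+\Gamma Q\psi(Q)/\mu, \tag{3.11}$$

$$\Phi(t)\le M\left(e^{-\mu t}\psi(ME(0))E(0)+\psi(MZ)Z\right). \tag{3.12}$$

*Under (B2)(a), estimate (3.12) also holds for $\Psi(t)$.*

*(ii) If $T=+\infty$, then*

$$\limsup_{t\to+\infty}|y(t)|\le\sqrt{2\varepsilon},\qquad \limsup_{t\to+\infty}\Phi(t)\le\frac{\Theta}{\lambda}\Big(\varepsilon+\limsup_{t\to+\infty}|d(t)|^2\Big). \tag{3.13}$$

*(iii) If $\rho(s)\ge(M\psi_\varepsilon)^{4/3}$ for some $s$, then for all $t\in[s,T)$,*

$$|y(t)|^2+\rho(t)^{-2N_0}E(t)\le Me^{M\psi_\varepsilon/(\varepsilon\Gamma)}\Big(e^{-\mu(t-s)/2}E(s)+\operatorname*{ess\,sup}_{\tau\ge s}|d(\tau)|^2\Big). \tag{3.14}$$

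*In particular, if $T=+\infty$ and $d(t)\to0$, then either $E(t)\to0$ or $\rho(t)<(M\psi_\varepsilon)^{4/3}$ for all $t$.*

When (3.6) holds, these estimates have the following meaning.

* Estimate (3.10) gives p-IOS with output $y$. The transient is exponential and the disturbance gain is linear, whatever the growth of $\phi$.
* Estimates (3.10) and (3.11) bound $w,y,u,\zeta,z$, and hence $\sigma$ by (3.7). This is p-UBIBS. The bounds do not depend on $T$, so they exclude finite escape.
* Estimate (3.13) gives zero p-OAG with an assignable residual.

We next compare with [11]. There $n=1$ and $\dot y=bu+L(w,y)'\theta_2+d$. The signals $b,\theta_1,\theta_2,d,\delta$ are bounded, $\inf b>0$, and

$$\begin{gathered}|L(w,y)|\le\|w\|+\phi(y)|y|,\qquad K_1\|w\|^2\le\Phi_0(w)\le K_2\|w\|^2,\\ \dot\Phi_0\le-\|w\|^2+R^2|\theta_1|^2y^2+G|\delta|^2 .\end{gathered}\tag{3.15}$$

**Corollary 2:** *For every $q\ge0$, each plant covered by Theorem 1 of [11] satisfies (B1), (B2)(a) and (3.6), with disturbance $(d,\delta)$.*

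**Proof:** Take $v=bu$ and $f=L'\theta_2+d$. Inequality (3.4) holds with $\nu=0$, $\Psi=0$ and $\beta=\inf\left(b/(1+b^2)\right)$. Moreover,

$$f^2\le3\|\theta_2\|_\infty^2\left(\|w\|^2+\phi^2(y)y^2\right)+3d^2 .$$

Hence (3.3) and (3.6) hold with $\Phi=(1+6\|\theta_2\|_\infty^2)\Phi_0$ and $\lambda=\min(1/2,1/(2K_2))$. $\lhd$

For these plants, inserting (3.10) into (3.15) gives an exponential p-IOS estimate for $(w,y)$. Inserting (3.13) gives exactly the asymptotic bound for $w$ in [11]. Part (iii) gives the exact-regulation alternative of [11], with a different threshold and without the condition $\liminf b\ge1/\kappa$.

The larger class has two costs. The controller has $(q+1)n+1$ states instead of one, and $M$ is not given by a closed formula.

## 4. Special Cases

In this section $n=1$ and the coupling term $f$ satisfies (B1). In particular, $f$ may come from any of the three Partial Differential Equations (PDEs) studied in [11]. It remains to verify (B2). We decrease $\lambda,\beta$ and increase $\Theta$ when needed.

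**Case A: A linear actuator of unknown relative degree.** Let

$$\dot x=Fx+gu+\bar f,\qquad p=h'x+h_0u, \tag{4.1}$$

where the dimension and the constant coefficients are unknown. Suppose that the relative degree is $\nu\le q$ and that the first non-zero Markov parameter $b_0$ is positive. *Minimum phase* means that the polynomial

$$\pi(s)=\det(sI-F)\left(h'(sI-F)^{-1}g+h_0\right)$$

has no root with non-negative real part. The matrix $F$ need not be Hurwitz.

We allow a second block between $p$ and $v$, with a functional $\Psi_0\ge0$ such that

$$\dot\Psi_0\le-\lambda\Psi_0+pv-\beta(p^2+v^2)+\Theta D. \tag{4.2}$$

For example, $v=b(t)p$ with $b\in L^\infty$ and $\inf b>0$ satisfies (4.2) with $\Psi_0=0$.

**Proposition 2:** *Suppose that (4.1) is minimum phase, that (4.2) holds, and that (3.3) holds with $|f|^2+|\bar f|^2$ in place of $|f|^2$. Then (B2)(a) holds.*

**Proof:** Put $\chi=x-\sum_{i=1}^\nu(F+I)^{i-1}g\zeta_i$ and $\tilde g=(F+I)^\nu g$. By (3.2) and telescoping,

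$$\dot\chi=F\chi+\tilde g\zeta_\nu+\bar f,\qquad p=h'\chi+b_0\zeta_\nu .$$

Thus $\dot\chi=\bar F\chi+\tilde gp/b_0+\bar f$, where $\bar F=F-\tilde gh'/b_0$. The transfer function from $\zeta_\nu$ to $p$ is $(s+1)^\nu$ times that from $u$ to $p$. Hence $\det(sI-\bar F)=(s+1)^\nu\pi(s)/b_0$, and $\bar F$ is Hurwitz.

Let $\bar F'P+P\bar F=-2I$. For some $C_0>0$,

$$\tfrac{d}{dt}\left(\chi'P\chi\right)\le-|\chi|^2+C_0\left(p^2+|\bar f|^2\right).$$

Set $\eta=\beta/(2C_0)$ and

$$b_0\Psi=\Psi_0+\left(\eta\chi'P\chi-yh'\chi+L_1y^2\right)+L_2\Phi,$$

with $L_1$ so large that the bracket is positive definite in $(\chi,y)$. Since $pv-vh'\chi=b_0\zeta_\nu v$,

$$\begin{aligned}b_0\dot\Psi\le{}&-\lambda\Psi_0+b_0\zeta_\nu v-\left(\tfrac\beta2p^2+\beta v^2+\eta|\chi|^2\right)+\tfrac\beta2|\bar f|^2+\Theta D+L_2\dot\Phi\\&-fh'\chi-yh'\dot\chi+2L_1y(v+f).\end{aligned}$$

Each term in the second line has a factor $y$ or $f$. By Young's inequality, that line is at most half the bracket in the first line plus a multiple of $y^2+f^2+|\bar f|^2$. A large $L_2$ absorbs the terms in $f$ and $\bar f$. Finally, $y^2\le2D$, and $\zeta_\nu^2$ is bounded by a multiple of $p^2+|\chi|^2$. This yields (3.4). $\lhd$

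Proposition 2 covers the chain

$$\dot x_i=x_{i+1}+f_i\quad(i<r),\qquad \dot x_r=b_0u+f_r,\qquad y=x_1,$$

of unknown length $r\le q+1$, whenever $(f_1,\dots,f_r)$ satisfies (B1). Only $x_1$ has to be measured.

The minimum phase property cannot be dropped. The obstruction is classical, and we include a proof suited to the present objective. Call a controller *non-anticipating* if it produces a locally integrable $u$ whose restriction to $[0,t]$ is determined by the initial state and by $d$ on $[0,t]$.

**Theorem 2:** *Consider $\dot y=p+d$ with (4.1), where $\bar f=0$, $(F,g)$ is stabilizable, $\nu\le q$ and $b_0>0$. The following are equivalent.*

1. *System (4.1) is minimum phase.*
2. *Conditions (B1), (B2)(a) and (3.6) hold with $w=x$, $v=p$, $f=d$.*
3. *Under (3.2), (3.7)–(3.9), for every $d\in L^\infty$, all solutions are bounded and $\limsup|y|\le\sqrt{2\varepsilon}$.*
4. *For some $\ell\ge0$, some non-anticipating controller keeps $(x,y)$ bounded with $\limsup|y|\le\ell$, for every initial state and every $d\in L^\infty$.*

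**Proof:** The construction in Proposition 2, with $\Phi=\Psi_0=0$, gives $1\Rightarrow2$. Theorem 1 gives $2\Rightarrow3$, and $3\Rightarrow4$ is clear.

Suppose that 4 holds and that $\pi(s_0)=0$ with $\operatorname{Re}s_0\ge0$. There is a non-zero pair $(l,l_0)$, real if $s_0$ is real, with $l'(s_0I-F)+l_0h'=0$ and $l'g=l_0h_0$. Stabilizability forces $l_0\ne0$, so we take $l_0=1$. Then $\xi=y-l'x$ satisfies $\dot\xi=s_0\xi-s_0y+d$, and

$$\xi(k+1)=e^{s_0}\Big(\xi(k)+\int_0^1e^{-s_0t}\left(d-s_0y\right)(k+t)\,dt\Big).$$

On real bounded functions, the map $d\mapsto\int_0^1e^{-s_0t}d(t)dt$ is onto $\mathbb C$ if $s_0\notin\mathbb R$, and onto $\mathbb R$ otherwise. We can therefore choose $d$ successively on the intervals $[k,k+1)$, with a uniform bound, so that its contribution to the integral has modulus $|s_0|(\ell+1)+1$ and the direction of $\xi(k)$. If $\xi(k)=0$, we use the direction $1$.

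For large $k$ we have $|y|\le\ell+1$ on $[k,k+1]$, so $|\xi(k+1)|\ge|\xi(k)|+1$. This contradicts boundedness. $\lhd$

In the remaining cases $x\in(0,1)$ is the spatial variable and $\|\cdot\|$ is the $L^2(0,1)$ norm. As in [11], existence of solutions is not studied. We consider PDE states of class $H^1_{loc}([0,T);L^2)\cap L^2_{loc}([0,T);H^1)$, for which the computations below are valid. Equation (4.3) is understood in the weak sense.

**Case B: Actuation through a heat PDE.** Let

$$\xi_t=(\alpha\xi_x)_x-r\xi+\delta,\qquad (\alpha\xi_x)(t,0)=0,\qquad(\alpha\xi_x)(t,1)=u,\qquad v=b\,\xi(t,1). \tag{4.3}$$

Here $b>0$ is constant and $\|\delta\|^2\le\Theta D$, so $y$ may also drive the PDE. The coefficients $\alpha,r$ may depend on $(t,x,\xi)$. They take values in an unknown interval $[\alpha_1,\alpha_2]\subset(0,+\infty)$. For constant coefficients, the transfer function behaves like $b/\sqrt{\alpha s}$ at high frequency, so it has no integer relative degree.

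Take $q=1$ and $\chi=\zeta_1-\int_0^1\xi\,dx$. Then $\dot\chi=-\chi+\int_0^1((r-1)\xi-\delta)dx$, and

$$\begin{aligned}\tfrac{d}{dt}\tfrac b2\|\xi\|^2&\le uv-\tfrac{b\alpha_1}{2}\left(\|\xi\|^2+\|\xi_x\|^2\right)+\tfrac{b}{2\alpha_1}\|\delta\|^2,\\ \tfrac{d}{dt}\chi^2&\le-\chi^2+2(\alpha_2+1)^2\|\xi\|^2+2\|\delta\|^2 .\end{aligned}$$

Also $\xi(t,1)^2\le2(\|\xi\|^2+\|\xi_x\|^2)$ and $\zeta_1^2\le2\chi^2+2\|\xi\|^2$. Therefore $\Psi=\frac b2\|\xi\|^2+\eta\chi^2$ satisfies (B2)(b) for small $\eta>0$.

**Case C: Actuation through a transport PDE.** Let

$$\xi_t+c\xi_x=0,\qquad\xi(t,0)=p,\qquad v=b(t)p+\theta(t)\xi(t,1), \tag{4.4}$$

where $c>0$, $b\in L^\infty$ and $\|\theta\|_\infty<\underline b:=\inf b$. The input is accompanied by an echo with unknown delay $1/c$.

Choose $\alpha>0$ with $\underline be^{-\alpha}>\|\theta\|_\infty$, and put $\Psi_0=\frac{\underline b}{2c}\int_0^1e^{-\alpha x}\xi^2dx$. Integration by parts and Young's inequality give

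$$\dot\Psi_0\le-\alpha c\Psi_0+pv-\tfrac12\left(\underline b-\|\theta\|_\infty\right)p^2-\tfrac12\left(\underline be^{-\alpha}-\|\theta\|_\infty\right)\xi(t,1)^2 .$$

This implies (4.2).

The strict bound on $\theta$ is sharp. If $b$ is constant, $\theta=-b$ and $f=d$, then $y-\frac bc\int_0^1\xi\,dx$ has derivative $d$ under every control.

**Case D: Actuation through a wave PDE with viscous damping.** For unknown constants $b,c,r>0$, let

$$\xi_{tt}=c^2\xi_{xx}-r\xi_t,\qquad\xi_x(t,0)=0,\qquad c^2\xi_x(t,1)=p,\qquad v=b\,\xi_t(t,1). \tag{4.5}$$

The state is $(\chi,\varphi)=(c\xi_x,\xi_t)$. The energy $H=\frac12(\|\chi\|^2+\|\varphi\|^2)$ satisfies $\dot H=p\varphi(1)-r\|\varphi\|^2$.

Put $J=\int_0^1\chi(x)\left(x\varphi(x)+\int_0^x\varphi\right)dx$. Then $|J|\le2\|\chi\|\|\varphi\|$, and

$$\begin{aligned}\dot J&=\tfrac c2\left(\varphi(1)^2+\chi(1)^2+\|\chi\|^2\right)-\tfrac{3c}2\|\varphi\|^2+c\varphi(1)\textstyle\int_0^1\varphi\,dx-rJ\\&\ge\tfrac c4\left(\varphi(1)^2+\chi(1)^2+\|\chi\|^2\right)-\left(\tfrac{5c}2+\tfrac{4r^2}c\right)\|\varphi\|^2 .\end{aligned}$$

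Since $\chi(1)=p/c$, the functional $\Psi_0=b(H-\eta J)$ satisfies (4.2) for small $\eta>0$.

**Corollary 3:** *Assume (B1) and the coefficient conditions stated in Cases B–D. Theorem 1 applies with $q=1$ to the actuator (4.3). It applies with any $q$ to the actuators (4.4) and (4.5), when $p=u$ or when $p$ is the output of a minimum phase system (4.1) with $\bar f=0$, $b_0>0$ and $\nu\le q$.*

In particular, the controller with $q=1$ handles direct actuation and all three PDE actuators.

## 5. Proof of Theorem 1

Below, $C$ denotes positive constants that depend only on $q,\lambda,\beta,\Theta$ and may change from line to line. The threshold $\rho^*\ge9/4$ depends on the same data and is enlarged finitely many times. Put

$$a_i=\rho^{-N_i}\quad(0\le i\le q),\qquad a_{q+1}=0,\qquad \gamma=\dot\rho/\rho .$$

By (3.7) and (3.9), we have $\rho>9/4$ and

$$\dot\rho=2\Gamma\rho^{1/2}\left(V(y)-\varepsilon\right)^+\ge0. \tag{5.1}$$

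**Lemma 1:** *Along every solution there is a locally absolutely continuous function $W$ such that*

$$|y|^2+\rho^{-2N_0}E\le CW,\qquad W\le CE, \tag{5.2}$$

$$\dot W\le-\mu W+C\rho^{-3/4}D+C\rho^{-9/8}\dot\rho\,W. \tag{5.3}$$

**Proof:** *Step 1: A common form of (B2).* In case (a), set $m=1$ and add $\beta\sum_{i>\nu}2^{\nu-i}|\zeta_i|^2$ to $\Psi$. This changes $E$ by a bounded factor only. Since $\frac d{dt}|\zeta_i|^2\le-|\zeta_i|^2+|\zeta_{i-1}|^2$,

$$\frac d{dt}\sum_{i>\nu}2^{\nu-i}|\zeta_i|^2\le-\frac12\sum_{i>\nu}2^{\nu-i}|\zeta_i|^2+\frac12|\zeta_\nu|^2 .$$

In case (b), set $m=2$ and $\nu=q-1$. After replacing $\beta$ by $2^{-q-1}\beta$, both cases give

$$\Psi\ge\beta\sum_{i>\nu}|\zeta_i|^2,\qquad\dot\Psi\le-\lambda\Psi+\zeta_\nu'v-\beta|v|^2-(2-m)\beta|\zeta_\nu|^2+\Theta D. \tag{5.4}$$

*Step 2: Closed-loop identities.* For $0\le i\le q$, define

$$S_i=\sum_{l=0}^ia_l\zeta_l,\qquad R_i=\sum_{l=0}^iN_la_l\zeta_l=N_iS_i+\sum_{l<i}(N_l-N_{l+1})S_l, \tag{5.5}$$

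and let $S_{-1}=0$. Equations (3.7) and (3.8) read

$$S_q=\sigma-y,\qquad\dot\sigma=-\sigma-\gamma R_q. \tag{5.6}$$

Hence $\dot S_q=-S_q-(\dot y+y)-\gamma R_q$. Subtracting the derivative of $\sum_{l>i}a_l\zeta_l$, computed from (3.2), gives for $i\le\nu$

$$\dot S_i=-S_i-G-\sum_{l=i}^{\nu-1}a_{l+1}\zeta_l-\gamma R_i, \tag{5.7}$$

where

$$G=v+a_{\nu+1}\zeta_\nu+\Delta,\qquad\Delta=f+y+\sum_{l=\nu+1}^{q-1}a_{l+1}\zeta_l .$$

By (5.4) and $|y|^2\le2D$,

$$|\Delta|^2\le C\left(|f|^2+D+\rho^{-2}\Psi\right). \tag{5.8}$$

*Step 3: An energy estimate for large gain.* For $0\le i<q$, let

$$k_i=a_{i+1}/a_i=\rho^{2^{q-i}}=\rho/a_{i+1}.$$

Thus $k_i/k_{i-1}\le\rho^{-2}$ for $1\le i<q$. Set $\eta=\beta/6$ and

$$U=\Psi+\frac12\sum_{i=0}^\nu\omega_i|S_i|^2,\qquad\omega_\nu=1/a_\nu,\qquad\omega_i=\eta k_i\quad(i<\nu).$$

The weights satisfy $\omega_i\le1/a_i$ and $\dot\omega_i\le N_i\gamma\omega_i$. They also satisfy $\omega_l\ge\eta\rho\,\omega_i$ for $l<i\le\nu$. We split the derivative of $U-\Psi$ into three groups.

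The first group consists of the terms containing $\gamma$. By (5.5), its sum is at most

$$\gamma\sum_{i\le\nu}\omega_i\Big(-\tfrac12|S_i|^2+N_0|S_i|\sum_{l<i}|S_l|\Big)\le-\frac\gamma2\Big(1-\frac{qN_0}{\sqrt{\eta\rho}}\Big)\sum_{i\le\nu}\omega_i|S_i|^2 .$$

This is non-positive for $\rho\ge\rho^*$, regardless of the size of $\gamma$.

The second group consists of the remaining terms with $i<\nu$. Put

$$Y_i=k_iS_i\quad(0\le i<\nu),\qquad Y_{-1}=0,\qquad|Y|^2=\sum_{i<\nu}|Y_i|^2,\qquad\Sigma=\sum_{i<\nu}Y_i .$$

For $l<\nu$ we have $a_{l+1}\zeta_l=k_l(S_l-S_{l-1})$, so $|a_{l+1}\zeta_l-Y_l|\le\rho^{-2}|Y_{l-1}|$. Moreover,

$$\sum_{i\le l<\nu}Y_i'Y_l=\tfrac12|Y|^2+\tfrac12|\Sigma|^2 .$$

By (5.7), for $\rho\ge\rho^*$ this group is at most

$$-\sum_{i<\nu}\omega_i|S_i|^2+\eta\Big(-\Sigma'G-\tfrac12|\Sigma|^2-\big(\tfrac12-q\rho^{-2}\big)|Y|^2\Big)\le-\sum_{i<\nu}\omega_i|S_i|^2-\tfrac\eta4|Y|^2+\tfrac\eta2|G|^2 .$$

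The third group is the remaining term with $i=\nu$. Since $\omega_\nu S_\nu=\zeta_\nu+Y_{\nu-1}/\rho$, it equals

$$-\omega_\nu|S_\nu|^2-\zeta_\nu'G-\rho^{-1}Y_{\nu-1}'G .$$

For $\rho\ge\rho^*$, the last product is at most $\frac\eta4|Y|^2+\frac\eta2|G|^2$ in absolute value.

We add the three groups to (5.4). The terms $\zeta_\nu'v$ cancel, and we obtain

$$\dot U\le-\lambda U-\beta|v|^2-\big((2-m)\beta+a_{\nu+1}\big)|\zeta_\nu|^2-\zeta_\nu'\Delta+\eta|G|^2+\Theta D .$$

Here $\eta|G|^2\le\frac\beta2|v|^2+\frac12a_{\nu+1}|\zeta_\nu|^2+|\Delta|^2$. Also,

$$(2-m)\beta+\tfrac12a_{\nu+1}\ge\tfrac\beta2\rho^{1-m},$$

because $a_{\nu+1}=1/\rho$ when $m=2$. Young's inequality now gives

$$\dot U\le-\lambda U+C\rho^{m-1}|\Delta|^2+\Theta D.$$

The term in $\Psi$ coming from (5.8) is at most $C\rho^{-1}U$. Enlarging $\rho^*$, we get a constant $C_1\ge1$ such that

$$\dot U\le-\tfrac34\lambda U+C_1\rho^{m-1}\left(|f|^2+D\right)\qquad\text{for }\rho\ge\rho^*. \tag{5.9}$$

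*Step 4: The Lyapunov function for large gain.* We may assume $\eta\rho^*\ge1$. For $\rho\ge\rho^*$ and $i\le\nu$, we then have $\omega_i\ge\rho^{N_\nu}\ge\rho^m$, so $|S_i|^2\le2\rho^{-m}U$. For $i>\nu$, inequality (5.4) gives $|a_i\zeta_i|^2\le\rho^{-2}U/\beta$. Consequently,

$$|S_q|^2+|R_q|^2+\sum_{i=0}^q|a_i\zeta_i|^2\le C\rho^{-m}U. \tag{5.10}$$

In the other direction, $|S_i|\le a_i\sum_l|\zeta_l|$ and $\omega_i\le1/a_i$. Hence $U\le CE$, and $|\sigma|^2\le CE$ by (5.6).

Define

$$W_1=|\sigma|^2+\rho^{1/4-m}U+C_1\rho^{-3/4}\Phi .$$

The preceding bounds, together with $y=\sigma-S_q$ and $N_0\ge1$, show that $W_1$ satisfies (5.2) for $\rho\ge\rho^*$. By (5.6) and (5.10),

$$\tfrac d{dt}|\sigma|^2\le-2|\sigma|^2+C\gamma|\sigma|\rho^{-m/2}U^{1/2}\le-2|\sigma|^2+C\gamma\rho^{-1/8}W_1 .$$

The weights of $U$ and $\Phi$ in $W_1$ are non-increasing in time. The terms in $|f|^2$ from (5.9) and (3.3) cancel. Thus $W_1$ satisfies (5.3) for $\rho\ge\rho^*$.

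*Step 5: Small gain.* The threshold $\rho^*$ is now fixed. Let $\rho\in[9/4,\rho^*+1]$. By (3.2) and (3.7), $\zeta$ obeys a linear system with input $\sigma-y$ and a matrix $A(\rho)$. The eigenvalues of $A(\rho)+I$ are the roots of $\sum_{i=0}^qa_is^{q-i}$.

A polynomial with positive coefficients satisfying $a_i^2>4a_{i-1}a_{i+1}$ for $1\le i\le q-1$ has only real roots [14]. These roots are necessarily negative. In our case,

$$a_i^2/(a_{i-1}a_{i+1})=\rho^{2^{q-i}}>4\qquad(1\le i\le q-1),$$

so $A(\rho)+I$ is Hurwitz.

Let $\Pi(\rho)$ solve $(A+I)'\Pi+\Pi(A+I)=-2I$. It is positive definite and smooth in $\rho$. Put $P=\zeta'\Pi(\rho)\zeta$, with $P=0$ if $q=0$. On the compact range of $\rho$ considered, $|\zeta_\nu|^2\le C(|\zeta|^2+|\sigma|^2+|y|^2)$. Young's inequality therefore gives

$$\begin{aligned}
\dot P&\le-2P-|\zeta|^2+C\left(|\sigma|^2+D+\gamma E\right),\\
\dot\Psi&\le-\lambda\Psi-\tfrac\beta2|v|^2+C\left(|\zeta|^2+|\sigma|^2+D\right),\\
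\tfrac d{dt}\tfrac\beta2|y|^2&\le-\tfrac\beta2|y|^2+\tfrac\beta2|v|^2+|f|^2+CD,\\
\tfrac d{dt}|\sigma|^2&\le-2|\sigma|^2+C\gamma E .
\end{aligned}$$

Choose first $L_1$ and then $L_2$ large. Together with (3.3), these inequalities show that

$$W_2=\tfrac\beta2|y|^2+\Phi+\Psi+L_1P+L_2|\sigma|^2$$

satisfies $\dot W_2\le-\lambda W_2+CD+C\gamma E$. By (3.7), $C^{-1}E\le W_2\le CE$ on this range. Hence $W_2$ satisfies (5.2) and (5.3) there.

*Step 6: Gluing.* Take a $C^1$ function $\vartheta$ with values in $[0,1]$, equal to $0$ for $\rho\le\rho^*$ and to $1$ for $\rho\ge\rho^*+1$. Set

$$W=\vartheta(\rho)W_1+(1-\vartheta(\rho))W_2.$$

The additional term in $\dot W$ vanishes unless $\rho\in[\rho^*,\rho^*+1]$. There it is at most $C\dot\rho E\le C\rho^{-9/8}\dot\rho W$. Thus $W$ satisfies (5.2) and (5.3) for all values of $\rho$. $\lhd$

**Proof of Theorem 1:** Every assertion remains true when $M$ is increased, so we may choose $M$ separately for each one.

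*Estimate (3.10).* By (5.1), $V(y)\le\varepsilon+\rho^{-1/2}\dot\rho/(2\Gamma)$. Substitution in (5.3) gives

$$\dot W\le\left(-\mu+C\rho^{-9/8}\dot\rho\right)W+C\rho^{-3/4}\left(\varepsilon+|d|^2\right)+C\Gamma^{-1}\rho^{-5/4}\dot\rho .$$

For $0\le s\le t<T$,

$$\int_s^t\rho^{-9/8}\dot\rho\,d\tau\le8,\qquad\int_s^t\rho^{-5/4}\dot\rho\,d\tau\le4\rho(s)^{-1/4}.$$

Gronwall's inequality therefore yields

$$W(t)\le C\left(e^{-\mu(t-s)}W(s)+\rho(s)^{-1/4}Z\right). \tag{5.11}$$

Taking $s=0$ and using (5.2) proves (3.10).

*Estimate (3.11).* Apply (5.11) on $[0,s]$ and on $[s,t]$. For large $M$ we obtain

$$|y(t)|^2\le Q,\qquad|y(t)|^2\le Qe^{-\mu(t-s)}+M\rho(s)^{-1/4}Z. \tag{5.12}$$

The definition of $\psi_\varepsilon\ge1$ gives the implication

$$V(y)>\varepsilon\ \Longrightarrow\ |y|^2>2\varepsilon/\psi_\varepsilon . \tag{5.13}$$

Let $\rho_1=\max\left(\rho(0),(M\psi_\varepsilon Z/\varepsilon)^4\right)$. As long as $\rho\le\rho_1$, we have $e^z\le e^{z(0)}+(M\psi_\varepsilon Z/\varepsilon)^2$.

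Suppose that $\rho(s)=\rho_1$ for some $s$. The last term of (5.12) is then at most $\varepsilon/\psi_\varepsilon$. At any $t\ge s$ with $V(y(t))>\varepsilon$, relations (5.12) and (5.13) give $|y(t)|^2\le2Qe^{-\mu(t-s)}$. Hence

$$\tfrac d{dt}e^{z(t)}\le\Gamma\psi(Q)Qe^{-\mu(t-s)}\qquad(t\ge s).$$

Integration proves the upper bound in (3.11). The lower bound follows from $\dot z\ge0$.

*Estimate (3.12).* We have shown that $|y(t)|^2\le C\max(e^{-\mu t}E(0),Z)$. Since $V(y)\le\psi(|y|^2)|y|^2/2$,

$$D(t)\le C\left(e^{-\mu t}\psi(CE(0))E(0)+\psi(CZ)Z\right). \tag{5.14}$$

Integrating (3.3) and using $\lambda>\mu$ proves (3.12).

In case (a), the same bound for $\Psi$ follows from (3.10) while $\rho\le\rho^*$. Let $t^*$ be the first time at which $\rho\ge\rho^*$, if there is one. Either $t^*=0$ or $\rho(t^*)=\rho^*$, so

$$(U+C_1\Phi)(t^*)\le CE(t^*)\le C\left(e^{-\mu t^*}E(0)+Z\right).$$

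For $t\ge t^*$, inequalities (3.3) and (5.9), with $m=1$, give

$$\tfrac d{dt}(U+C_1\Phi)\le-\tfrac34\lambda(U+C_1\Phi)+CD.$$

We integrate using (5.14) and conclude from $\Psi\le U$.

*Part (ii).* By (3.10) and (3.11), $E$ is bounded, and so $D$ is essentially bounded. Integrate (3.3) and (5.4) over $[t,t+1]$, using

$$\zeta_\nu'v\le\tfrac\beta2|v|^2+\tfrac1{2\beta}|\zeta_\nu|^2.$$

It follows that $\int_t^{t+1}(|f|^2+|v|^2)d\tau$ is bounded uniformly in $t$. By (3.1) and the Cauchy–Schwarz inequality, $y$ is uniformly continuous. Since $y$ is bounded, $(V(y)-\varepsilon)^+$ is uniformly continuous as well.

By (3.9) and (3.11), the function $(V(y)-\varepsilon)^+$ is integrable on $\mathbb R_+$. Barbălat's lemma gives $\limsup V(y)\le\varepsilon$. This and (3.3) prove (3.13).

*Part (iii).* Considering separately $|y|^2\le2\varepsilon$ and $|y|^2>2\varepsilon$, we find $\min(V(y),\varepsilon)\le\psi_\varepsilon|y|^2/2$. With (5.13), this gives

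$$V(y)\le\tfrac12\psi_\varepsilon|y|^2\left(1+\varepsilon^{-1}(V(y)-\varepsilon)^+\right).$$

By (5.1)–(5.3),

$$\dot W\le-\left(\mu-C\psi_\varepsilon\rho^{-3/4}\right)W+C\Big(1+\frac{\psi_\varepsilon}{\varepsilon\Gamma}\Big)\rho^{-9/8}\dot\rho\,W+C|d|^2 .$$

If $M$ is large and $\rho(s)\ge(M\psi_\varepsilon)^{4/3}$, the first bracket is at least $\mu/2$ on $[s,T)$. Gronwall's inequality and (5.2) then give (3.14).

If in addition $T=+\infty$ and $d\to0$, let first $t$ and then $s$ tend to infinity in (3.14). Since $\rho$ is bounded, $E(t)\to0$. $\lhd$

## 6. Concluding Remarks

Under (B1) and (B2), the guarantees of partial-state DADS persist when the control passes through unknown dynamics whose order has a known upper bound. For the linear actuators of Theorem 2, the hypothesis is also necessary.

Three limitations remain. Fractional orders are covered only between $q-1$ and $q$. The control direction must be known. Finally, the exponent $N_0=2^{q+1}-1$ grows quickly with $q$, and measurement noise has not been considered. It is open whether smaller exponents suffice for the same class.
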